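# Local convergence order of the deformed Halley method at almost every solution under Hölder and Sobolev conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the third-order deformed Halley method at almost every regular solution of a system $F(x)=b$ in $\mathbb R^d$, when $F'$ has Hölder class $s\in(0,2)$ and the weak derivative $F'''$ is locally in $L^r$, $r\ge1$. If $2r<d$, the order guaranteed for all nearby starting points is $1+sd/(d-(2-s)r)$, and this is sharp. If $2r>d$, it is three. For $s>1$ and $r<d$ we also find the sharp order of Halley's method, which is strictly smaller. Finally, if $F'$ is merely continuous and $F'''$ is locally integrable, then at almost every regular solution the deformed method has R-order at least three from a set of starting points of density one.

*Keywords:* deformed Halley method, local convergence, order of convergence, Hölder condition, Sobolev space.

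*2020 MSC:* 65H10, 46E35, 41A25.

## 1. Introduction

Let $D\subseteq\mathbb R^d$ be open, let $F:D\to\mathbb R^d$ be continuously differentiable, and consider the system
$$F(x)=b. \tag{1.1}$$
A point $x^*\in D$ is *regular* if $F'(x^*)$ is invertible. We regard each such point as a solution of (1.1) with $b=F(x^*)$.

Fix $\lambda\in(0,1]$. The deformed Halley method (DHM) of Zhao and Wu [11] is
$$
\begin{aligned}
u_n&=F'(x_n)^{-1}(F(x_n)-b),\qquad w_n=x_n+\lambda u_n,\\
B_n&=F'(x_n)-\frac1{2\lambda}\big(F'(w_n)-F'(x_n)\big),\\
x_{n+1}&=x_n-B_n^{-1}(F(x_n)-b).
\end{aligned}\tag{1.2}
$$
Argyros and George [1] study the family with $w_n=x_n+\lambda\alpha u_n$. In their notation, $B_n=F'(x_n)(I-\frac12H_n)$. We take $\alpha=1$, the only value that gives order three for general smooth $F$. Halley's method is obtained by using instead
$$B_n=F'(x_n)-\tfrac12F''(x_n)u_n. \tag{1.3}$$

The semilocal analysis in [11] assumes that $F''$ is $p$-Hölder. Under this condition both methods have order at least $2+p$; see [10] for a recent version for Halley's method. The local analysis in [1] assumes only that $F'$ is $p$-Hölder, and gives estimates of order $1+p$ for certain negative $\alpha$. Convergence balls for related families are computed in [2, 3].

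The motivation offered in [1] is a function whose third derivative is unbounded. That derivative is nevertheless integrable, and none of these results uses such information. This suggests a question. *If $F'''$ is unbounded but integrable, how fast is DHM at a typical solution, and is anything lost by replacing $F''$ with a difference of Jacobians?*

We use the following conditions, with $0<s<2$ and $1\le r<\infty$.

$(\mathcal C_1)$ If $s\le1$, then $F'$ is locally $s$-Hölder. If $s>1$, then $F''$ exists and is locally $(s-1)$-Hölder.

$(\mathcal C_2)$ $F\in W^{3,r}_{\rm loc}(D)$, that is, its weak derivatives up to order three are locally in $L^r$.

Thus $s=p$ corresponds to [1], and $s=1+p$ to [11]. When $(2-s)r<d$, put
$$\beta=\frac d{d-(2-s)r}>1. \tag{1.4}$$
We prove that the following orders hold at almost every regular solution, for all nearby starting points.

| | $r<d/2$ | $d/2<r<d$ | $r>d$ |
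|---|---|---|---|
| DHM | $1+s\beta$ | $3$ | $3$ |
| Halley ($s>1$) | $2+(s-1)\beta$ | $2+(s-1)\beta$ | $3$ |

Every entry exceeds the classical order $1+s$, and every entry below three is sharp. So for $s>1$ and $r<d$, the deformed method has a strictly higher guaranteed order than the method it approximates. We also show that its slow starting points are rare: they have density zero at almost every regular solution, even for $r=1$ and without $(\mathcal C_1)$. We have not found these results in the literature.

For a motivating example, let $d\ge2$ and $0<p<1$, let $\{c_k\}$ be distinct points dense in the unit ball $D$, and set
$$F(x)=x+\sum_k a_k\|x-c_k\|^p(x-c_k),\qquad a_k>0,\quad \sum_ka_k<\infty. \tag{1.5}$$
On no ball does $F'$ have a Hölder exponent above $p$, and on no ball is Halley's method everywhere defined. Nevertheless, DHM converges cubically at almost every solution (Example 3.1).

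Our tools come from real analysis. Lemma 2.1 combines a theorem of Calderón and Zygmund [6] with a standard interpolation argument (compare [5]). Its exponent, and the use of sparse lattices of bumps to attain it, are familiar in multifractal analysis; see Jaffard [9]. The use of maximal functions in Theorem 2.4 follows an idea of Crippa and De Lellis [7] for flows of Sobolev vector fields. Our contribution concerns the iterations: their sharp orders, orbits that meet a bump at every step, and the proof that most orbits avoid the bad sets.

Throughout, $U(x,\rho)$ and $\overline U(x,\rho)$ are the open and closed Euclidean balls, $|E|$ is Lebesgue measure, and $C$ is a constant that may change from line to line. Section 2 contains the theorems and their proofs, and Section 3 contains examples.

## 2. Local convergence

For small $t>0$ define
$$
\omega_k(t)=\begin{cases}t^{(s+k-2)\beta},&kr<d,\\ t^k\log(1/t),&kr=d,\\ t^k,&kr>d,\end{cases}\tag{2.1}
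$$
where either $k=2$, or $k=1$ and $s>1$. If $kr<d$, then $(s+k-2)\beta<k$. Hence, for small $t$, the function $\omega_k$ is increasing, $\omega_k(t)\ge t^k$ and $\omega_k(3t)\le C\omega_k(t)$.

In the proofs we write $\xi=x^*$. For one step starting from $x$, we write $e=x-\xi$, denote the quantities in (1.2) or (1.3) by $u,w,B$, and call the new iterate $T(x)$. Both methods satisfy
$$e_+:=T(x)-\xi=B^{-1}\big[Be-(F(x)-F(\xi))\big]. \tag{2.2}$$

**Lemma 2.1.** *Assume $(\mathcal C_1)$ and $(\mathcal C_2)$. For almost every $\xi\in D$ there is a linear map $Q$ from vectors to matrices such that, as $e\to0$,*
$$F'(\xi+e)=F'(\xi)+Qe+O(\omega_2(\|e\|)). \tag{2.3}$$
*If $s>1$, then for almost every $\xi$ also*
$$F''(\xi+e)=F''(\xi)+O(\omega_1(\|e\|)). \tag{2.4}$$

*Proof.* Let $(g,k)$ be $(F',2)$ or $(F'',1)$. Then $g\in W^{k,r}_{\rm loc}$, and $g$ has Hölder class $\sigma=s+k-2$.

The Calderón–Zygmund theorem ([6], [12, §3.4]) states that, at almost every $\xi$, the $L^r$ mean over $U(\xi,\rho)$ of $g$ minus its formal Taylor polynomial of degree $k$ is $o(\rho^k)$. Together with Lebesgue's differentiation theorem, this gives for almost every $\xi$ a polynomial $P$ of degree at most $k-1$ such that $h=g-P$ satisfies
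$$\int_{U(\xi,2\rho)}\|h\|\le C\rho^{d+k},\qquad \int_{U(\xi,2\rho)}\|g^{(k)}\|^r\le C\rho^d$$
for small $\rho$.

Let $\psi$ be a smooth even function of integral one supported in the unit ball. Put $\psi_t=t^{-d}\psi(\cdot/t)$ and $h_t=h*\psi_t$. Convolution with $\psi_t$ preserves affine functions. For $x\in\overline U(\xi,\rho)$ and $0<t\le\rho$ we therefore have
$$\|h_\rho(x)\|\le C\rho^k,\qquad \|h(x)-h_t(x)\|\le Ct^\sigma .$$
Since $\psi_t-\psi_{t/2}$ annihilates affine functions, Poincaré's inequality gives
$$\|h_t(x)-h_{t/2}(x)\|\le Ct^k\Big(t^{-d}\int_{U(x,t)}\|g^{(k)}\|^r\Big)^{1/r}\le Ct^k(\rho/t)^{d/r}.$$
Summing over dyadic $t$, we obtain for every integer $I\ge0$
$$\|h(x)\|\le C(2^{-I}\rho)^\sigma+C\rho^k\sum_{i=0}^I2^{i(d/r-k)}.$$
If $kr>d$, let $I\to\infty$. If $kr=d$, take $2^{-I}\rho$ comparable to $\rho^{k/\sigma}$. If $kr<d$, take it comparable to $\rho^\beta$ and use $\beta(k-d/r)+d/r=\sigma\beta$. In each case $\|h(x)\|\le C\omega_k(\rho)$. In particular $P(\xi)=g(\xi)$, and the lemma follows. □

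**Theorem 2.2.** *Assume $(\mathcal C_1)$ and $(\mathcal C_2)$. For almost every regular $x^*$ there are $C,\rho>0$, depending on $x^*$, such that for every $x_0\in U(x^*,\rho)$ the DHM sequence is well defined, stays in $U(x^*,\rho)$, converges to $x^*$, and satisfies*
$$\|x_{n+1}-x^*\|\le C\|x_n-x^*\|\,\omega_2(\|x_n-x^*\|). \tag{2.5}$$
*If $s>1$, the same holds for Halley's method with*
$$\|x_{n+1}-x^*\|\le C\|x_n-x^*\|^2\,\omega_1(\|x_n-x^*\|). \tag{2.6}$$

*Proof.* Let $\xi$ be a regular point at which Lemma 2.1 holds. Put $A=F'(\xi)$, $t=\|e\|$ and $\omega=\omega_2(t)$. Integrating (2.3) along the segment from $\xi$ to $x$ gives
$$F(x)-F(\xi)=Ae+\tfrac12(Qe)e+O(t\omega),\qquad u=e+O(t^2+t\omega). \tag{2.7}$$
For small $t$ we have $\|w-\xi\|\le3t$. Applying (2.3) at $x$ and at $w$, and using $\omega\ge t^2$, we get
$$F'(w)-F'(x)=\lambda Qu+O(\omega)=\lambda Qe+O(\omega).$$
Consequently
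$$B=A+\tfrac12Qe+O(\omega). \tag{2.8}$$
Thus $B$ has a uniformly bounded inverse for small $t$, and (2.2) gives $e_+=O(t\omega)$.

For Halley's method take $Q=F''(\xi)$ and $\omega=t\omega_1(t)$. By (2.4), the expansions (2.3) and (2.7) hold with this $\omega$, and $F''(x)u=Qe+O(\omega)$. So (2.8) holds again, and $e_+=O(t\omega)$.

In both cases $\|e_+\|\le\frac12\|e\|$ on a small ball, and induction completes the proof. □

The exponents below three cannot be improved, even in the sense of R-order.

**Theorem 2.3.** *Let $0<s<2$ and $r\ge1$, and consider one of the following cases:*

*(i) the method is DHM, $2r<d$, and $q=1+s\beta$;*

*(ii) the method is Halley's, $s>1$, $r<d$, and $q=2+(s-1)\beta$.*

*There is a gradient map $F:\mathbb R^d\to\mathbb R^d$ satisfying $(\mathcal C_1)$, $(\mathcal C_2)$ and $\|F'-I\|\le\frac1{10}$ with the following property. For almost every $x^*$ there are starting points arbitrarily close to $x^*$ whose iterates converge to $x^*$, never equal $x^*$, and satisfy*
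$$\lim_{n\to\infty}\frac{\log\|x_{n+1}-x^*\|}{\log\|x_n-x^*\|}=q. \tag{2.9}$$

*Proof.* In both cases $1<q<3$. Put $m=1$ in case (i) and $m=2$ in case (ii).

*Step 1: the map.* Choose $\varphi\in C_c^\infty(U(0,2))$ with $\partial_1^m\varphi(v)=\frac12\|v\|^2$ near $\overline U(0,1)$. Set $\Phi=\nabla\varphi$ and $\iota=(1,0,\dots,0)$. Then $\Phi^{(m)}(v)\iota^m=v$ for $\|v\|\le1$. Fix an integer $N\ge2(\sqrt d+1)$ so large that
$$\|\Phi^{(m)}(v)(\iota-\eta/N)^m-v\|\le\tfrac1{10}\qquad(\|v\|\le1,\ \eta\in[0,1]^d). \tag{2.10}$$
Take $a\in(0,1]$ and $\rho_1\in(0,\frac12)$ with $\rho_1^{\beta-1}\le\frac18$. For $j\ge1$ define
$$a_j=a2^{-j},\qquad \rho_{j+1}=\tfrac14a_j\rho_j^q,\qquad \delta_j=\rho_j^\beta .$$
The sequence $\rho_j$ decays doubly exponentially. Hence every positive power of $\rho_j$ is $o(a_j)$, and $\log\rho_{j+1}/\log\rho_j\to q$. Put
$$G_j(x)=a_j\delta_j^{1+s}\sum_{c\in\rho_j\mathbb Z^d}\Phi\Big(\frac{x-c}{\delta_j}\Big),\qquad F(x)=x+\sum_{j\ge1}G_j(x).$$
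The terms of $G_j$ have disjoint supports, so
$$\|G_j^{(k)}\|_\infty\le Ca_j\delta_j^{1+s-k}\qquad(0\le k\le3). \tag{2.11}$$
It follows that the Hölder seminorm of $G_j$ required in $(\mathcal C_1)$ is at most $Ca_j$. On a unit cube, the $L^r$ norm of $G_j^{(k)}$, $k\le3$, is at most
$$Ca_j\delta_j^{s-2}(\delta_j/\rho_j)^{d/r}=Ca_j,$$
by (1.4). Thus $F$ is a gradient map satisfying $(\mathcal C_1)$ and $(\mathcal C_2)$. We fix $a$ so small that $\sum_j\|G_j'\|_\infty\le\frac1{10}$.

*Step 2: the solutions.* Given $\xi$, let $\eta_j\in[0,1)^d$ be the coordinatewise fractional part of $\xi/\rho_j$, and put
$$c_j=\xi+\rho_j(N\iota-\eta_j)\in\rho_j\mathbb Z^d,\qquad X_j=\overline U(c_j,\delta_j).$$
Then
$$\tfrac12N\rho_j\le\|x-\xi\|\le2N\rho_j\qquad(x\in X_j). \tag{2.12}$$
The points $\xi$ of a unit cube that violate one of the inequalities
$$\operatorname{dist}(\eta_j,\mathbb Z^d)\ge j^{-2},\qquad \operatorname{dist}(\lambda(N\iota-\eta_j),\mathbb Z^d)\ge j^{-2} \tag{2.13}$$
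form a set of measure $O(j^{-2d})$. By the Borel–Cantelli lemma, almost every $\xi$ satisfies (2.13) for all $j\ge j_0(\xi)$.

Fix such a $\xi$, and enlarge $j_0$ so that $2\delta_i+6N\rho_{i+1}<i^{-2}\rho_i$ for $i\ge j_0$. For $j_0\le i<j$, the function $G_i$ then vanishes near $\overline U(\xi,6N\rho_j)$. On this ball,
$$F=F_0+G_j+G_{>j},\qquad F_0=\mathrm{id}+\sum_{i<j_0}G_i,\qquad G_{>j}=\sum_{i>j}G_i .$$
The map $F_0$ is smooth and independent of $j$. Put $A=F_0'(\xi)$ and $Q=F_0''(\xi)$.

*Step 3: one iteration from $X_j$.* We drop the index $j$ from $\rho_j,\delta_j,\eta_j$ and put
$$\mu=a_j\delta^s,\qquad \nu=a_j\rho^{q-1}.$$
Let $x=c_j+\delta v$ with $\|v\|\le1$. All estimates below are uniform in $v$ as $j\to\infty$.

In case (i) we have $\nu=\mu$. In case (ii) we have $\nu=\mu\rho/\delta$, so $\mu=o(\nu)$. Since $q<3$, we have $\rho^2=o(\nu)$. By (2.11), $\|G_j\|_\infty=o(\mu\rho)$ and $\|G_{>j}'\|_\infty=o(\mu)$. Therefore
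$$
\begin{aligned}
F(x)-F(\xi)&=Ae+\tfrac12(Qe)e+o(\nu\rho),\\
F'(x)&=A+Qe+\mu\Phi'(v)+o(\nu).
\end{aligned}\tag{2.14}
$$
The oscillation of $F'$ on $\overline U(\xi,6N\rho)$ is $O(\rho+\mu)$, so $u=e+O(\rho^2+\mu\rho)$.

In case (i), the point $w$ lies in this ball, and
$$w=c_j+\lambda\rho(N\iota-\eta)+o(j^{-2}\rho).$$
By (2.13), it lies outside the support of $G_j$ for large $j$. Hence $F'(w)=A+(1+\lambda)Qe+o(\nu)$, and
$$B=A+\tfrac12Qe+\Big(1+\frac1{2\lambda}\Big)\nu\,\Phi'(v)+o(\nu).$$

In case (ii), (2.11) gives $\|G_{>j}''\|_\infty=o(\mu/\delta)$. Hence $F''(x)u=Qe+(\mu/\delta)\Phi''(v)e+o(\nu)$, and
$$B=A+\tfrac12Qe-\frac{\nu}{2\rho}\,\Phi''(v)e+o(\nu).$$

Insert these expansions and (2.14) into (2.2), and use $e=N\rho(\iota-\eta/N)+o(\rho)$. We obtain
$$T(x)-\xi=\kappa\nu\rho\,\big[A^{-1}\Phi^{(m)}(v)(\iota-\eta/N)^m+o(1)\big],$$
where $\kappa=(1+\frac1{2\lambda})N$ in case (i) and $\kappa=-N^2/2$ in case (ii). In both cases $|\kappa|\ge N$. By (2.10) and $\|A^{-1}-I\|\le\frac19$, for all large $j$ we can write
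$$T(c_j+\delta v)-\xi=\kappa\nu\rho\,[v+E_j(v)],$$
where $E_j$ is continuous and $\|E_j\|\le\frac12$ on $\overline U(0,1)$.

*Step 4: a slow orbit.* If $\|y\|\le\frac12$, the map $v\mapsto y-E_j(v)$ has a fixed point in $\overline U(0,1)$ by Brouwer's theorem. Thus, for all large $j$,
$$T(X_j)\supseteq\overline U(\xi,\tfrac12N\nu\rho)=\overline U(\xi,2N\rho_{j+1})\supseteq X_{j+1}.$$
The sets $\{x\in X_j:\ T^i(x)\in X_{j+i}\text{ for }0\le i\le n\}$ are therefore nonempty, compact and decreasing in $n$. A point $x_0$ of their intersection satisfies $x_n\in X_{j+n}$ for all $n$. Now (2.12) gives (2.9), and $j$ can be taken arbitrarily large. □

These orbits are exceptional. Call $x_0$ *fast* for $x^*$ if its DHM sequence is well defined and, for some $C>0$ and $\theta\in(0,1)$ and all large $n$,
$$\|x_{n+1}-x^*\|\le C(n+1)^4\|x_n-x^*\|^3,\qquad \|x_n-x^*\|\le\theta^{3^n}. \tag{2.15}$$

**Theorem 2.4.** *Let $F\in C^1(D)\cap W^{3,1}_{\rm loc}(D)$. For almost every regular $x^*$ and every $\tau\in(0,1)$,*
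$$\big|\{x_0\in U(x^*,\rho):\ x_0\text{ is not fast for }x^*\}\big|=o(\rho^{d+\tau})\qquad(\rho\to0). \tag{2.16}$$
*If $F'$ is also locally Lipschitz, then for almost every regular $x^*$ this set has measure zero for small $\rho$.*

*Proof.* We fix the initial error and let the solution vary. We show that, off a small set, each iterate is a bi-Lipschitz function of the solution. It therefore rarely falls where $F$ is irregular.

*Step 1: localization.* Fix a regular point $\xi_0$. Multiplying $F$ by a constant invertible matrix does not change the iterates, so assume $F'(\xi_0)=I$. Choose $R\in(0,1)$ with $\overline U(\xi_0,5R)\subset D$ and $\|F'-I\|\le\lambda/20$ on this ball. Put $V=U(\xi_0,R)$. Countably many such balls cover the regular points, so it suffices to treat $\xi\in V$.

For $\xi\in V$ and $\|e\|\le R$ we have $\|u\|\le2\|e\|$, $\|w-\xi\|\le3\|e\|$ and $\|B-I\|\le\frac1{10}$. By (2.2),
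$$\|e_+\|\le\tfrac{10}9\big(\tfrac1{10}+\tfrac1{20}\big)\|e\|\le\tfrac14\|e\|. \tag{2.17}$$
All points used by the iteration thus lie in $U(\xi_0,4R)$. After multiplication by a cutoff, we may assume $F\in W^{3,1}(\mathbb R^d)$. Constants below depend only on $F$, $V$ and $\lambda$.

*Step 2: good sets.* We use the following inequality of Bojarski and Hajłasz [4]. If $g\in W^{k,1}(\mathbb R^d)$, then for $x,y$ outside a null set
$$\Big\|g(y)-\sum_{i<k}\frac{g^{(i)}(x)(y-x)^i}{i!}\Big\|\le C\|y-x\|^k\big(\mathcal M\|g^{(k)}\|(x)+\mathcal M\|g^{(k)}\|(y)\big).$$
Here $\mathcal M$ is the Hardy–Littlewood maximal operator, which satisfies $|\{\mathcal Mf>K\}|\le C\|f\|_{L^1}/K$.

Apply this with $(g,k)=(F',1),(F,2),(F',2),(F,3)$. We obtain Borel sets $\Omega_K$, increasing in $K\ge1$, such that $|\mathbb R^d\setminus\Omega_K|\le C/K$, $\|F''\|\le K$ on $\Omega_K$, and, for $x,y\in\Omega_K$ and $z=y-x$,
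$$\|F'(y)-F'(x)\|\le K\|z\|,\qquad \|F(y)-F(x)-F'(x)z\|\le K\|z\|^2, \tag{2.18}$$
$$
\begin{aligned}
\|F'(y)-F'(x)-F''(x)z\|&\le K\|z\|^2,\\
\|F(y)-F(x)-F'(x)z-\tfrac12F''(x)z^2\|&\le K\|z\|^3 .
\end{aligned}\tag{2.19}
$$
Suppose $\xi,x,w\in\Omega_K$. By (2.18), $\|e-u\|\le2K\|e\|^2$. Then (2.19) gives $B=F'(\xi)+\frac12F''(\xi)e+O(K^2\|e\|^2)$. Using (2.2) and (2.19) again, we get
$$\|e_+\|\le CK^2\|e\|^3. \tag{2.20}$$

*Step 3: comparison of two solutions.* Consider one step for $\xi\in V$ and one for $\tilde\xi\in V$, marking the quantities of the second with tildes. Suppose that
$$\|e\|,\|\tilde e\|\le\rho\le R,\qquad K\rho\le1,\qquad \|e-\tilde e\|\le\Delta:=\|\xi-\tilde\xi\|.$$
We claim that there is a constant $C_1\ge1$ with the following two properties. If (2.18) holds for all pairs among $\xi,\tilde\xi,x,\tilde x$, then
$$\|(e-u)-(\tilde e-\tilde u)\|\le C_1K\rho\Delta. \tag{2.21}$$
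If it holds for all pairs among these four points and $w,\tilde w$, then
$$\|e_+-\tilde e_+\|\le C_1K\rho\Delta. \tag{2.22}$$

Put $S=F(x)-F(\xi)-F'(\xi)e$, so that $\|S\|,\|\tilde S\|\le K\rho^2$. We have $\|S-\tilde S\|\le CK\rho\Delta$. This is immediate if $\Delta\ge\rho$. If $\Delta<\rho$, expand $F(\tilde x)$ at $x$ and $F(\tilde\xi)$ at $\xi$. Since $\|x-\tilde x\|\le2\Delta$, this gives
$$\tilde S-S=(F'(x)-F'(\xi))(\tilde x-x)+(F'(\xi)-F'(\tilde\xi))\tilde e+O(K\Delta^2)=O(K\rho\Delta).$$

Both $e-u$ and $e_+$ have the form
$$J^{-1}Z,\qquad Z=(J-F'(\xi))e-S,$$
with $J=F'(x)$ and $J=B$ respectively, and $\|J^{-1}\|\le2$. Suppose that
$$\|J-F'(\xi)\|,\ \|\tilde J-F'(\tilde\xi)\|\le CK\rho,\qquad \|J-\tilde J\|\le CK\Delta. \tag{2.23}$$
Then $\|\tilde Z\|\le CK\rho^2$ and $\|Z-\tilde Z\|\le CK\rho\Delta$. Hence
$$\|J^{-1}Z-\tilde J^{-1}\tilde Z\|\le CK\rho\Delta+CK^2\rho^2\Delta\le CK\rho\Delta .$$
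For $J=F'(x)$, (2.23) follows from (2.18), which proves (2.21). Now
$$w=\xi+(1+\lambda)e-\lambda(e-u), \tag{2.24}$$
so (2.21) gives $\|w-\tilde w\|\le C\Delta$. Under the second hypothesis, (2.23) therefore holds for $J=B$. This proves (2.22).

*Step 4: the whole orbit.* Fix $h\ne0$ and $K\ge1$ with $\|h\|\le R$ and $C_1K\|h\|\le\frac18$. For $\xi\in V$, start the iteration at $x_0(\xi)=\xi+h$, and put $e_n(\xi)=x_n(\xi)-\xi$. By (2.17), $\|e_n\|\le\rho_n:=4^{-n}\|h\|$. Let $K_n=K(n+1)^2$, so that $C_1K_n\rho_n\le\frac18$. Define $V_0=V\cap\Omega_K$ and
$$V_n'=\{\xi\in V_n:\ x_n(\xi)\in\Omega_{K_n}\},\qquad V_{n+1}=\{\xi\in V_n':\ w_n(\xi)\in\Omega_{K_n}\}.$$

The function $e_0$ is constant. Suppose that $e_n$ is $\frac18$-Lipschitz on $V_n$, and apply Step 3 with $K_n$ and $\rho_n$. By (2.21) and (2.24), the function $\xi\mapsto w_n(\xi)-\xi$ is $\frac38$-Lipschitz on $V_n'$. By (2.22), $e_{n+1}$ is $\frac18$-Lipschitz on $V_{n+1}$. These statements therefore hold for all $n$.

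It follows that $x_n$ on $V_n$, and $w_n$ on $V_n'$, are injective with $2$-Lipschitz inverses. Hence
$$|V_n\setminus V_{n+1}|\le2\cdot2^d\,|\mathbb R^d\setminus\Omega_{K_n}|\le\frac C{K(n+1)^2},$$
and so
$$\Big|V\setminus\bigcap_nV_n\Big|\le\frac CK. \tag{2.25}$$

For $\xi\in\bigcap_nV_n$, (2.20) gives $\|e_{n+1}\|\le M^2(n+1)^4\|e_n\|^3$ for some $M\ge1$. The numbers $t_n=2M(n+1)^2\|e_n\|$ then satisfy $t_{n+1}\le t_n^3$, and $t_n\to0$ by (2.17). Thus (2.15) holds, and $\xi+h$ is fast for $\xi$.

*Step 5: conclusion.* Let $h_0=\min\{R,1/(8C_1)\}$. Let $E$ be the set of pairs $(\xi,h)\in V\times U(0,h_0)$ for which $\xi+h$ is not fast for $\xi$. It is Borel, because the iterates depend continuously on $(\xi,h)$. Taking $K=1/(8C_1\|h\|)$ in (2.25) gives
$$|\{\xi:(\xi,h)\in E\}|\le C\|h\|.$$
Hence $\iint_E\|h\|^{-d-\tau}\,d\xi\,dh<\infty$ for $0<\tau<1$. By Fubini's theorem, for almost every $\xi$ the section $E_\xi$ satisfies
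$$|E_\xi\cap U(0,\rho)|\le\rho^{d+\tau}\int_{E_\xi\cap U(0,\rho)}\|h\|^{-d-\tau}\,dh=o(\rho^{d+\tau}).$$
Letting $\tau\uparrow1$ along a sequence proves (2.16).

Finally, suppose that $F'$ is $L$-Lipschitz on $U(\xi_0,4R)$, with $L\ge1$. Then (2.18) holds there for all pairs with $L$ in place of $K$. If $\|h\|\le h_0/L$, the Lipschitz statements of Step 4 hold on all of $V$. So (2.25) holds for every $K\ge1$, and $|\{\xi:(\xi,h)\in E\}|=0$. Fubini's theorem gives the last assertion. □

**Remark 2.5.** (a) A $C^1$ map from $D$ to $\mathbb R^d$ sends null sets to null sets, and its critical values form a null set. So for almost every $b$, Theorems 2.2 and 2.4 apply at *every* solution of (1.1).

(b) Let $s>1$. If $2r<d$, the sharp order of DHM exceeds that of Halley's method by $\beta-1$. If $d/2<r<d$, then for the map of Theorem 2.3(ii) DHM is cubic from all nearby starting points at almost every solution, and Halley's method is not. The proof shows why. At distance $\rho$ from the solution, a bump in $F'$ of height $\mu$ and width $\delta\ll\rho$ changes the matrix in (1.2) by about $\mu$. It changes the matrix in (1.3) by about $\mu\rho/\delta$. This comparison concerns the worst starting points only.

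(c) Condition $(\mathcal C_2)$ cannot be dropped. Apart from verifying it, the proof of Theorem 2.3(i) uses only $\beta>1$ and $1+s\beta<3$. Under $(\mathcal C_1)$ alone, the guaranteed order can therefore be arbitrarily close to $1+s$ at almost every solution.

(d) For the family of [1] with general $\alpha$, the proof of Theorem 2.2 gives
$$e_+=\tfrac{1-\alpha}2A^{-1}(Qe)e+O(\|e\|\,\omega_2(\|e\|)).$$
Orders above two thus require $\alpha=1$ in general.

(e) We have not decided whether the logarithms in (2.1) are needed. Nor have we decided whether the set in (2.16) must be null for small $\rho$ when $F'$ is not Lipschitz.

## 3. Numerical Examples

The orders below are computed from the theorems of Section 2.

**Example 3.1.** Let $F$ be given by (1.5), and put $\Psi(x)=\|x\|^px$. The matrix $\Psi'(x)$ is positive semidefinite and $p$-Hölder in $x$. So every point is regular, and $(\mathcal C_1)$ holds with $s=p$. By dominated convergence,
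$$t^{-p}\big(F'(c_k+tv)-F'(c_k)\big)\to a_k\Psi'(v)\ne0\qquad(t\downarrow0,\ \|v\|=1).$$
Hence the exponent $p$ cannot be improved on any ball.

On the other hand, $\|\Psi'''(x)\|\le C\|x\|^{p-2}$, so $(\mathcal C_2)$ holds for $1\le r<d/(2-p)$. Since $d\ge2$, we can choose $r>d/2$. Theorem 2.2 then gives
$$\|x_{n+1}-x^*\|\le C\|x_n-x^*\|^3$$
for almost every $x^*$ and all nearby $x_0$. For $p=0.1$, the Hölder condition alone gives order $1.1$.

**Example 3.2.** For $d=4$, the orders guaranteed at almost every regular solution are as follows.

| | $(\mathcal C_1)$ only | $r=1$ | $r=3/2$ | $r=3$ | $r=5$ |
|---|---|---|---|---|---|
| DHM, $s=1/2$ | $3/2$ | $9/5$ | $15/7$ | $3$ | $3$ |
| DHM, $s=3/2$ | $5/2$ | $19/7$ | $37/13$ | $3$ | $3$ |
| Halley, $s=3/2$ | $5/2$ | $18/7$ | $34/13$ | $14/5$ | $3$ |

**Example 3.3.** The planar gravitational lens equation has the form $x-\nabla\psi(x)=b$, where $\Delta\psi=f$ and $f$ is proportional to the mass density. Suppose that $f$ is locally in $C^{1,1/4}\cap W^{2,4/3}$. Interior elliptic regularity [8] gives $(\mathcal C_1)$ and $(\mathcal C_2)$ with $s=5/4$ and $r=4/3$, so $\beta=2$.

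The classical order of both methods is $2.25$. For almost every $b$, Theorem 2.2 gives order $2.5$ for Halley's method and order $3$ for DHM at every solution. The value $2.5$ is attained in this class. Indeed, if $F$ is the map of Theorem 2.3(ii), then $F/2$ has the above form with $f=2-\frac12\operatorname{tr}F'>0$, and it generates the same iterates as $F$.
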